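# The deterministic projection complexity of bilevel monotone variational inequality problems under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**
Tan, Li and Qin solve bilevel pseudomonotone variational inequalities by an inertial algorithm that projects onto the feasible set once per iteration. We ask how small the total number of projections can be. The mappings are assumed Lipschitz continuous, the upper level is strongly monotone, and the lower level satisfies a global Hölder error bound of order $q\ge1$. In an infinite-dimensional Hilbert space, every deterministic method needs $\Omega(\varepsilon^{-2q})$ projections in the worst case to come within distance $\varepsilon$ of the solution. This holds even if both mappings are known in advance, the lower-level mapping is one fixed monotone $2\times2$ block matrix, and all other computation is free. The order is attained for monotone problems. For $q=1$, the algorithm of Tan, Li and Qin with suitable parameters attains it even for pseudomonotone problems. For convex–concave games on a product of two sets, the optimal order drops to $\varepsilon^{-(2q-1)}$, up to logarithmic factors.

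**Keywords** Bilevel variational inequality problem · Projection complexity · Lower bound · Error bound · Projection and contraction method · Zero-sum game

**Mathematics Subject Classification** 47J20 · 47J25 · 65K15 · 68Q17 · 90C60

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, and let $A,F:\mathcal H\to\mathcal H$. The variational inequality problem for $A$ is to

$$\text{find } y^*\in C \text{ such that } \langle Ay^*,z-y^*\rangle\ge0,\quad\forall z\in C. \tag{VIP}$$

We write $S=\mathrm{VI}(C,A)$ for its solution set. When $S$ has many points, a second inequality can select one of them. This gives the bilevel problem

$$\text{find } p\in S \text{ such that } \langle Fp,y-p\rangle\ge0,\quad\forall y\in S. \tag{BVIP}$$

Many algorithms for these problems are designed on the premise that projecting onto $C$ is the expensive operation. Korpelevich's extragradient method [2] projects twice per iteration, while the methods of He [3], Tseng [4] and Censor et al. [5] project once. Tan, Li and Qin [1] combined He's method with Yamada's hybrid steepest descent step [6], an inertial term and an adaptive step size. Their algorithm uses one projection per iteration and converges strongly to $p$ for pseudomonotone $A$. No rate is given in [1].

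Under this premise, the relevant cost is the total number of projections. That number can be much smaller than the number of operator evaluations. In nonsmooth convex minimization, for example, $O(\varepsilon^{-1})$ projections suffice although $\Omega(\varepsilon^{-2})$ subgradients are needed [7]. One might hope for a similar saving in (BVIP), particularly when $A$ is simple.

Rates in norm require some regularity of $S$, and the usual assumption is an error bound in terms of the projection residual [8]. Barros et al. [9] obtained the rate $n^{-1/2}$ for Halpern-type best approximation methods under linear regularity. Gap estimates for bilevel monotone inequalities appear in [10–12], and accelerated penalty methods for bilevel minimization appear in [13]. These are all upper bounds.

The lower bounds in [14, 15], and those for simple bilevel optimization in [16], place the difficulty in an unknown operator or objective. They therefore say nothing about a method that knows $A$ and $F$. Lower bounds that count accesses to $C$ are known for linear minimization oracles [17], but we know of none for projections in (BVIP).

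This paper supplies such bounds. We consider deterministic methods in infinite dimension, with Lipschitz mappings, a strongly monotone $F$, and an error bound of order $q$. The results are as follows.

1. For one fixed linear monotone $A$ and one fixed $F=I-a$, no method can guarantee an error below $(2n)^{-1/(2q)}$ after $n$ projections. This remains true if the method may project onto intersections of $C$ with polyhedra of its choice.
2. This order is attained for all monotone problems. For $q=1$, the algorithm of [1] with suitable parameters attains it for all pseudomonotone problems.
3. For a convex–concave game on a product set, $O(\varepsilon^{-(2q-1)}\log^2(1/\varepsilon))$ projections suffice, and the exponent is optimal.

The mapping $A$ in the first result is itself the operator of a convex–concave game. The gap between the two exponents is thus caused by constraints that couple the players.

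Section 2 describes the model of computation and two auxiliary iterations. Section 3 proves the three results. Section 4 gives further examples, including a single problem on which the algorithm of [1] is slow for every choice of parameters. Section 5 lists what remains open.

## 2 Preliminaries

A mapping $G$ is *$m$-strongly monotone* if $\langle Gx-Gy,x-y\rangle\ge m\|x-y\|^2$ for all $x,y$, where $m>0$. It is *monotone* if this holds with $m=0$, and *pseudomonotone* if $\langle Gx,y-x\rangle\ge0$ implies $\langle Gy,y-x\rangle\ge0$. The projection $P_Cx$ is the unique point of $C$ with

$$\langle x-P_Cx,y-P_Cx\rangle\le0,\quad\forall y\in C. \tag{2.1}$$

The *residual* $r(x)=\|x-P_C(x-Ax)\|$ vanishes exactly on $S$. We use the standard inequality (see [18])

$$\|x-P_C(x-\chi Ax)\|\ge\min\{1,\chi\}\,r(x),\quad \chi>0. \tag{2.2}$$

If $A$ is continuous and pseudomonotone, then $S$ is closed and convex. If also $S\neq\emptyset$ and $F$ is Lipschitz continuous and strongly monotone, then (BVIP) has a unique solution $p$. Taking $y=P_Sx$ in (BVIP) gives

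$$\langle Fp,p-x\rangle\le\|Fp\|\operatorname{dist}(x,S),\quad\forall x\in\mathcal H. \tag{2.3}$$

**Definition 2.1** A *projection method* is a deterministic procedure that knows $A$ and $F$ completely and learns about $C$ only through queries. A query consists of a point $u\in\mathcal H$ and an intersection $Q$ of finitely many closed half-spaces, with $Q=\mathcal H$ allowed. The answer is $P_{C\cap Q}u$, or a report that $C\cap Q=\emptyset$. Each query, and the final output, may be an arbitrary function of the previous answers.

This definition allows inertial terms, line searches, unlimited memory, and hybrid projection steps such as those of [19]. The methods in our upper bounds use only $Q=\mathcal H$, with a bounded number of evaluations of $A$ and $F$ per projection.

The next two lemmas are known. We include short proofs in the form needed later.

**Lemma 2.1** [4] *Let $G$ be $m$-strongly monotone and $L$-Lipschitz continuous, and let $\mathrm{VI}(C,G)=\{x^*\}$. For $x\in\mathcal H$ put $y=P_C(x-Gx/(2L))$ and $x^+=y+(Gx-Gy)/(2L)$. Then*

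$$\|x^+-x^*\|^2\le\Big(1-\frac m{4L}\Big)\|x-x^*\|^2.$$

*Proof* By (2.1) and strong monotonicity,

$$\frac mL\|y-x^*\|^2\le2\langle x-x^+,y-x^*\rangle=\|x-x^*\|^2-\|x^+-x^*\|^2-\|x-y\|^2+\|x^+-y\|^2.$$

Now use $\|x^+-y\|\le\frac12\|x-y\|$, $m\le L$ and $\|x-x^*\|^2\le2\|x-y\|^2+2\|y-x^*\|^2$. □

**Lemma 2.2** (Nesterov's method [20] with errors) *Let $f$ be $\tau^2$-strongly convex, where $0<\tau<1$, with a $1$-Lipschitz gradient and minimizer $u^*$. Take $u_0=v_0$ and*

$$w_k=\frac{u_k+\tau v_k}{1+\tau},\qquad u_{k+1}=w_k-g_k,\qquad v_{k+1}=(1-\tau)v_k+\tau w_k-\frac{g_k}\tau,$$

*where $\|g_k-\nabla f(w_k)\|\le\delta$. Then*

$$\|w_k-u^*\|\le\frac{\sqrt2}{\tau}\Big[\Big(1-\frac\tau2\Big)^k\|u_0-u^*\|+\frac{2\delta}\tau\Big].$$

*Proof* Normalize $u^*=0$ and $f(0)=0$. Put $V_k=f(u_k)+\frac{\tau^2}2\|v_k\|^2$, and suppose first that $g_k=\nabla f(w_k)$. We have $f(u_{k+1})\le f(w_k)-\frac12\|g_k\|^2$ and $\tau[(1-\tau)v_k+\tau w_k]=(1-\tau)(w_k-u_k)+\tau w_k$. Hence

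$$\begin{aligned}V_{k+1}&\le(1-\tau)\Big[f(w_k)+\langle g_k,u_k-w_k\rangle+\tfrac{\tau^2}2\|v_k\|^2\Big]+\tau\Big[f(w_k)-\langle g_k,w_k\rangle+\tfrac{\tau^2}2\|w_k\|^2\Big]\\&\le(1-\tau)V_k.\end{aligned}$$

Since $\|\nabla f\|^2\le2f$, the function $\sqrt f$ is $2^{-1/2}$-Lipschitz. An error of norm $\delta$ in $g_k$ therefore changes $\sqrt{V_{k+1}}$ by at most $\delta$. In general, then, $\sqrt{V_{k+1}}\le(1-\tau/2)\sqrt{V_k}+\delta$. The lemma follows from $V_0\le\|u_0\|^2$ and $V_k\ge\frac{\tau^2}2\|w_k\|^2$. □

## 3 Main results

We work under the following conditions.

- (C1) $C$ is closed and convex, and $S\ne\emptyset$.
- (C2) $A$ is pseudomonotone and $L_A$-Lipschitz continuous on $\mathcal H$.
- (C3) $F$ is $\psi$-strongly monotone and $L_F$-Lipschitz continuous on $\mathcal H$, and $\|p\|,\|Fp\|\le R$.
- (C4) There are $\kappa,q\ge1$ such that $\operatorname{dist}(x,S)\le\kappa\max\{r(x),r(x)^{1/q}\}$ for all $x\in\mathcal H$.

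Constants hidden in $O(\cdot)$ depend only on $L_A,L_F,\psi,R,\kappa,q$ and the parameters of the method. We recall the algorithm whose cost is to be compared with that of all projection methods.

---

**Algorithm 3.1** (Tan, Li and Qin [1])

**Initialization:** Choose $\theta,\chi_1>0$, $\mu\in(0,1)$, $\phi\in(0,2)$, $\gamma\in(0,2\psi/L_F^2)$ and $x_0,x_1\in\mathcal H$. Choose $\sigma_n\in(0,1)$ and $\eta_n,\xi_n\ge0$ with $\sum\xi_n<\infty$.

**Step 1.** Put $u_n=x_n+\theta_n(x_n-x_{n-1})$, where $\theta_n=\min\{\theta,\eta_n/\|x_n-x_{n-1}\|\}$.

**Step 2.** Put $y_n=P_C(u_n-\chi_nAu_n)$.

**Step 3.** Put $d_n=u_n-y_n-\chi_n(Au_n-Ay_n)$ and $z_n=u_n-\phi\delta_nd_n$, where $\delta_n=\langle u_n-y_n,d_n\rangle/\|d_n\|^2$. If $d_n=0$, take $\delta_n=0$.

**Step 4.** Put $x_{n+1}=z_n-\sigma_n\gamma Fz_n$ and $\chi_{n+1}=\min\{\chi_n+\xi_n,\ \mu\|u_n-y_n\|/\|Au_n-Ay_n\|\}$.

Inside a minimum, a quotient with zero denominator is read as $+\infty$.

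---

We now prepare the hard instances. Let $E$ be an infinite-dimensional real Hilbert space with a fixed unit vector $e_0$. Given $n\ge1$ and $s\in(0,1]$, put

$$M=2n,\qquad\beta=(Ms)^{-1/2},\qquad h=\beta s.$$

Write points of $\mathbb R^{M+1}$ as $v=(v_0,\dots,v_M)$, and identify $e_0$ with $(1,0,\dots,0)$. Define

$$K=\{v:\ 0\le v_0\le s,\ \ h\ge v_1\ge\dots\ge v_M\ge0\},\qquad Z=\{v\in K:\ \beta v_0\le v_M\}.$$

For $v\in K$ put $g(v)=\max\{0,v_0-v_M/\beta\}$. Then

$$0\le g(v)\le s,\qquad v-g(v)e_0\in Z. \tag{3.1}$$

The point $v^*=(s,h,\dots,h)$ lies in $Z$. Since $Mh\beta=1$, every $v\in Z$ satisfies

$$\langle v^*-2e_0,v-v^*\rangle\ge(s-2)(v_0-s)+Mh\beta(v_0-s)=(1-s)(s-v_0)\ge0.$$

Consequently,

$$P_Z(2e_0)=v^*. \tag{3.2}$$

Let $\pi_j$ replace the coordinates of index greater than $j$ by zero, so that $\pi_M=\pi_{M+1}=I$ and $\pi_jK\subset K$. On $(\mathbb R^{M+1})^m$, where $m\ge2$, put

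$$\Pi_j=\pi_j\times\pi_{j+1}\times\dots\times\pi_{j+1},\quad0\le j\le M.$$

These are orthogonal projections, and $\Pi_i\Pi_j=\Pi_{\min\{i,j\}}$.

The first lemma transfers the resisting oracle technique [14, 21] from functions to sets.

**Lemma 3.1** *Let $C\subset(\mathbb R^{M+1})^m$ be nonempty, closed, convex and invariant under every $\Pi_j$. Fix $A$ and $F$ on $E^m$, and a projection method making $n$ queries. There are $e_1,\dots,e_M\in E$ such that $e_0,\dots,e_M$ are orthonormal and the following holds. When $v$ is identified with $\sum v_ie_i$ and the method is run on $C$, its output is at distance at least $\sqrt s$ from every point whose first two components equal $v^*$.*

*Proof* Suppose that $e_0,\dots,e_{k-1}$ have been chosen and that the $k$th query is $(u,Q)$. Choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to all components of all points and half-space normals in the first $k$ queries. Answer the query with $\Pi_{k-1}C$ in place of $C$. This set depends only on $e_0,\dots,e_k$.

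After the output is produced, complete the family with vectors $e_{n+1},\dots,e_M$ that are orthogonal to all the components just mentioned and to the components of the output.

We check that the $k$th answer is correct for $C$. Let $y\in C\cap Q$. The components of $y-\Pi_{k-1}y$ lie in $\operatorname{span}\{e_i:i\ge k\}$, so this vector is orthogonal to $u$ and to the normals defining $Q$. It is also orthogonal to $\Pi_{k-1}y$. Hence $\Pi_{k-1}y\in(\Pi_{k-1}C)\cap Q\subset C\cap Q$, and

$$\|u-y\|^2=\|u-\Pi_{k-1}y\|^2+\|y-\Pi_{k-1}y\|^2.$$

Thus the two intersections are either both empty or have the same point nearest to $u$.

The first two components of the output are orthogonal to $e_{n+1},\dots,e_{2n}$. The squared distance in question is therefore at least $2nh^2=s$. □

Next we encode a nonlinear mapping in a convex set. Assume that $s\ge1/M$, so that $\beta\le1$. For $v\in K$, let $w_1\ge\dots\ge w_{M+1}$ be the decreasing rearrangement of $\beta v_0,v_1,\dots,v_M$, and set

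$$Tv=\Big(\sqrt{(1-\beta^2)v_0^2+w_{M+1}^2},\ w_1,\dots,w_M\Big).$$

The mapping $T$ is continuous, maps $K$ into $K$, preserves norms and fixes each point of $Z$. Define

$$C=\operatorname{conv}\{(\pi_jv,\ \pi_{j+1}Tv):\ v\in K,\ 0\le j\le M\}. \tag{3.3}$$

This set is compact and invariant under every $\Pi_j$.

Representing an operator by a convex object on a doubled space is an idea familiar from Fitzpatrick [22]. Here the set also contains all truncations of the graph of $T$, which limits what a query can reveal. The next lemma shows that it still represents $T$.

**Lemma 3.2** *Regard $\mathbb R^{M+1}$ as a subspace of $E$, and let $C$ be given by (3.3). For every $b\in E$,*

$$P_C(2b,0)=(v,Tv),\quad\text{where } v=P_Kb.$$

*Proof* We first show that

$$\langle\pi_j\tilde v,v\rangle\le\langle\pi_{j+1}T\tilde v,Tv\rangle,\quad\forall v,\tilde v\in K,\ 0\le j\le M. \tag{3.4}$$

Let $w,\tilde w$ be the rearrangements associated with $v,\tilde v$. All entries are nonnegative, and the $i$th largest entry of a sublist is at most the $i$th largest entry of the whole list. The rearrangement inequality [23, Theorem 368] therefore gives

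$$\beta^2\tilde v_0v_0+\sum_{i=1}^j\tilde v_iv_i\le\sum_{i=1}^{j+1}\tilde w_iw_i.$$

The Cauchy–Schwarz inequality in $\mathbb R^2$ gives

$$(1-\beta^2)\tilde v_0v_0+\tilde w_{M+1}w_{M+1}\le(T\tilde v)_0(Tv)_0.$$

Add the two inequalities. The term $\tilde w_{M+1}w_{M+1}\geq 0$ can be dropped if $j<M$, and it cancels if $j=M$. This proves (3.4).

Now let $v=P_Kb$, so that $(v,Tv)\in C$. By convexity, every $(y',y'')\in C$ satisfies $y'\in K$ and $\langle y',v\rangle\le\langle y'',Tv\rangle$. Since $\|Tv\|=\|v\|$,

$$\big\langle(2b-v,-Tv),(y'-v,y''-Tv)\big\rangle=2\langle b-v,y'-v\rangle+\langle y',v\rangle-\langle y'',Tv\rangle\le0.$$

This is (2.1). □

**Theorem 3.1** *On $\mathcal H=E\times E$ let*

$$A(x',x'')=(x'-2x'',\ x''),\qquad Fx=x-(2e_0,2e_0). \tag{3.5}$$

*The mapping $A$ is monotone. Let $q\ge1$ and $n\ge1$. For every projection method making $n$ queries, there is a compact convex set $C$ such that (C1)–(C4) hold with $L_A=R=3$, $L_F=\psi=1$ and $\kappa=4$, and the output $\hat x$ satisfies*

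$$\|\hat x-p\|\ge(2n)^{-1/(2q)}.$$

*Proof* We have $\langle Ax,x\rangle=\|x'-x''\|^2$ and $\|A\|\le3$. Let $s\in[1/M,1]$, take $C$ from (3.3), and embed it as in Lemma 3.1. The argument has three steps.

**Claim 1.** $S=\{(v,v):v\in Z\}$, and

$$\operatorname{dist}(x,S)\le r(x)+3s\min\{1,Mr(x)\},\quad\forall x\in\mathcal H. \tag{3.6}$$

Since $x-Ax=(2x'',0)$, Lemma 3.2 gives

$$r(x)^2=\|x'-v\|^2+\|x''-Tv\|^2,\qquad v=P_Kx''.$$

In particular, $r$ vanishes on $S_0=\{(v,v):v\in Z\}$. Because $Tv\in K$, (2.1) yields $\|x''-v\|^2+\|v-Tv\|^2\le\|x''-Tv\|^2$. Hence

$$\|x-(v,v)\|\le r(x),\qquad\|v-Tv\|\le r(x). \tag{3.7}$$

If $g(v)>0$, then $w_{M+1}=v_M<\beta v_0$ and $(Tv)_0<v_0$. In this case

$$r(x)\ge v_0-(Tv)_0=\frac{(\beta v_0-v_M)(\beta v_0+v_M)}{v_0+(Tv)_0}\ge\frac{\beta^2g(v)}2=\frac{g(v)}{2Ms}.$$

Together with (3.1), this gives $g(v)\le2s\min\{1,Mr(x)\}$ in all cases. By (3.1) and (3.7), $\operatorname{dist}(x,S_0)\le r(x)+\sqrt2\,g(v)$. Thus (3.6) holds with $S_0$ in place of $S$, and it follows that $S=S_0$.

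**Claim 2.** $p=(v^*,v^*)$ and $\|\hat x-p\|\ge\sqrt s$.

The solution of (BVIP) is $P_S(2e_0,2e_0)$, which equals $(v^*,v^*)$ by (3.2). Lemma 3.1 gives the estimate. Moreover, $\|p\|^2=2(s^2+s)\le4$, and $\|Fp\|\le2\sqrt2$ because $0\in S$.

**Claim 3.** For $s=M^{-1/q}$, Condition (C4) holds with $\kappa=4$.

We have $s\min\{1,Mr\}\le s(Mr)^{1/q}=r^{1/q}$, so the claim follows from (3.6). For this choice, $\sqrt s=(2n)^{-1/(2q)}$, which completes the proof. □

**Remark 3.1** A bounded linear mapping is sequentially weakly continuous, so these instances satisfy the assumptions of [1]. If only queries with $Q=\mathcal H$ are made, the proof works with $\dim E=4n+3$.

For $q=1$ we have $\beta=1$ and $T(K)\subset Z$. A single projection then turns any $x$ into an exact solution $(Tv,Tv)$ of (VIP) within distance $2r(x)$ of $x$. The whole cost lies in selecting $p$.

The next theorem shows that the lower bound is sharp. Its proof uses standard arguments: part (i) is close in spirit to [9], and part (ii) is Tikhonov regularization with restarts.

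**Theorem 3.2** *Assume (C1)–(C4).*

(i) *Let $q=1$. Run Algorithm 3.1 with $\|x_0\|,\|x_1\|\le R$, $\eta_n=O(n^{-2})$ and $\sigma_n=\alpha/(n+\alpha)$, where $2\alpha\gamma\psi>1$. Then $\|x_n-p\|=O(n^{-1/2})$.*

(ii) *Let $A$ be monotone and $q\ge1$. There is a projection method whose error after $n$ queries is $O(n^{-1/(2q)})$.*

*Proof* (i) Put $\bar\mu=(1+\mu)/2$. Call $n$ *regular* if $\chi_n\|Au_n-Ay_n\|\le\bar\mu\|u_n-y_n\|$.

**Claim 1.** The number of irregular indices is $O(1)$.

By induction, $\underline\chi\le\chi_n\le\bar\chi$, where $\underline\chi=\min\{\chi_1,\mu/L_A\}$ and $\bar\chi=\chi_1+\sum\xi_n$. At an irregular index, $\chi_{n+1}<(\mu/\bar\mu)\chi_n$, so the step size falls by at least $(1-\mu/\bar\mu)\underline\chi$. Its total increase is at most $\sum\xi_n$, and the claim follows.

**Claim 2.** There is a constant $c>0$ such that, for every regular $n$,

$$\|z_n-p\|^2\le\|u_n-p\|^2-c\operatorname{dist}(z_n,S)^2.$$

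Regularity gives $\langle u_n-y_n,d_n\rangle\ge(1-\bar\mu)\|u_n-y_n\|^2$ and $\|d_n\|\le2\|u_n-y_n\|$. Hence $\delta_n\ge0$ and $\|u_n-z_n\|\ge\frac12\phi(1-\bar\mu)\|u_n-y_n\|$. By (2.1) and pseudomonotonicity, $\langle d_n,y_n-p\rangle\ge0$. Expanding the square as in [1, Lemma 3.2], we obtain

$$\|z_n-p\|^2\le\|u_n-p\|^2-\frac{2-\phi}\phi\|u_n-z_n\|^2.$$

Finally, (C4) and (2.2) give $\operatorname{dist}(z_n,S)\le\|u_n-z_n\|+\kappa r(u_n)=O(\|u_n-z_n\|)$.

**Claim 3.** The sequence $b_n=n\|x_n-p\|^2$ is $O(1)$.

Put $t_n=\gamma\sigma_n$ and $m_n=1-2\psi t_n+2L_F^2t_n^2$. Since $\psi\le L_F$, we have $m_n\ge\frac12$. By (C3) and (2.3),

$$\|x_{n+1}-p\|^2\le m_n\|z_n-p\|^2+2Rt_n\operatorname{dist}(z_n,S)+2R^2t_n^2.$$

For regular $n$, Claim 2 and Young's inequality bound the right-hand side by $m_n\|u_n-p\|^2+O(t_n^2)$. Also $\|u_n-x_n\|\le\eta_n$, so

$$\|u_n-p\|^2\le(1+\eta_n)\|x_n-p\|^2+\eta_n+\eta_n^2.$$

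It follows that there are constants $n_0$ and $c_1$ such that, for regular $n\ge n_0$,

$$b_{n+1}\le\Big(1-\frac{2\alpha\gamma\psi-1}{2n}\Big)b_n+O(n^{-1})\le\max\{b_n,c_1\}.$$

At every index, $\|z_n-u_n\|\le\phi\|u_n-y_n\|\le\phi(2+\bar\chi L_A)\|u_n-p\|$, and hence $b_{n+1}=O(b_n+1)$. By Claim 1, this cruder estimate is needed only $O(1)$ times. This proves (i).

(ii) For $\rho\in(0,1]$, let $p_\rho$ be the unique point of $\mathrm{VI}(C,A+\rho F)$. Since $\langle Ap_\rho,p-p_\rho\rangle\le0$, we have $\langle Fp_\rho,p-p_\rho\rangle\ge0$. Therefore

$$\psi\|p_\rho-p\|^2\le\langle Fp,p-p_\rho\rangle\le R\operatorname{dist}(p_\rho,S).$$

In particular, $\|p_\rho-p\|\le R/\psi$, so $r(p_\rho)\le\rho\|Fp_\rho\|=O(\rho)$. Condition (C4) now gives $\|p_\rho-p\|=O(\rho^{1/(2q)})$.

Start from $0$. In stage $k=0,1,\dots$, put $\rho=2^{-k}$ and apply $O(2^k)$ steps of Lemma 2.1 to $A+\rho F$, enough to halve the distance to $p_\rho$. The distance $\Delta_k$ to $p$ at the start of stage $k$ satisfies

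$$\Delta_{k+1}\le\tfrac12\Delta_k+O(2^{-k/(2q)}).$$

Hence $\Delta_k=O(2^{-k/(2q)})$, and this accuracy is reached after $O(2^k)$ projections. □

We now identify a structure under which the bound of Theorem 3.1 can be beaten.

- (C5) $\mathcal H=\mathcal H_1\times\mathcal H_2$, $C=X\times Y$ and $A=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$, where $\mathcal L$ is a differentiable convex–concave function on $\mathcal H$.

Under (C5), $A$ is monotone and $S$ is the set of saddle points of $\mathcal L$ on $C$. Thus $S$ is a product $X^*\times Y^*$. The mapping $F$ may still couple the two variables, and it need not be a gradient.

**Theorem 3.3** (i) *Assume (C1)–(C5) with known constants. For $0<\varepsilon\le\frac12$, a projection method finds a point within $\varepsilon$ of $p$ with $O(\varepsilon^{-(2q-1)}\log^2(1/\varepsilon))$ queries.*

(ii) *On $\mathcal H=E^2\times E$, let $\mathcal L((x',x''),y)=\langle y,x''-x'\rangle$ and $Fw=w-(2e_0,2e_0,0)$. Let $q\ge1$ and $n\ge1$. For every projection method making $n$ queries, there is a set $C=X\times Y$ such that (C1)–(C5) hold with $L_A=R=3$, $L_F=\psi=1$ and $\kappa=6$, and the error is at least $(2n)^{-1/(2q-1)}$.*

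*Proof* (i) We regularize the two players unequally and accelerate in one variable, a device used for minimax problems in [24]. Put $s=\varepsilon^2$ and $\nu=(4\kappa)^{-q}s^{q-1}$. Let $Jw$ be the unique point of $\mathrm{VI}(C,A+\nu(\,\cdot-w))$. By monotonicity,

$$\langle w-Jw,Jw-w^*\rangle\ge0,\quad\forall w^*\in S. \tag{3.8}$$

Hence $\|Jw-p\|\le\|w-p\|$ and $\|w-Jw\|\le\operatorname{dist}(w,S)$. Since $r(Jw)\le\nu\|w-Jw\|$, Condition (C4) and the choice of $\nu$ give

$$\operatorname{dist}(Jw,S)\le\tfrac14\max\{s,\|w-Jw\|\}. \tag{3.9}$$

By Lemma 2.1, started at $w$, the number of projections needed to compute $Jw$ within an error $\delta$ is

$$O\big(\nu^{-1}\log(2+\|w-p\|/\delta)\big). \tag{3.10}$$

**Claim 1.** A point $(\hat x,\hat y)$ within distance $s$ of $S$ can be found with $O(\nu^{-1}\log^2(1/\varepsilon))$ projections.

Iterate $J$ from $0$ with errors at most $s/4$. By (3.9), one step turns a distance $t$ from $S$ into a distance at most $\frac12\max\{s,t\}$. Thus $O(\log(1/\varepsilon))$ steps suffice. The iterates stay within $O(1)$ of $p$, so (3.10) gives the claim.

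Now let $b\in\mathcal H_1$ have norm $O(1)$. Put $\bar b=P_{X^*}b$ and $B=\|b-\bar b\|=O(1)$. Define

$$\Phi(x)=\max_{y\in Y}\Big\{\mathcal L(x,y)-\frac\nu2\|y-\hat y\|^2\Big\},\qquad\Psi(u)=\min_{x\in X}\Big\{\frac{\Phi(x)}\nu+\frac12\|x-u\|^2\Big\}.$$

The function $\Phi$ is finite, convex and lower semicontinuous. The minimizer defining $\Psi(u)$ is the first component $x(u)$ of $J(u,\hat y)$. As a Moreau envelope, $\Psi$ is convex and has the $1$-Lipschitz gradient $u-x(u)$ [25, Chapter 12]. Let $u^*$ minimize

$$f=(1-s)\Psi+\frac s2\|\cdot-b\|^2.$$

**Claim 2.** $\|u^*-\bar b\|=O(\varepsilon)$.

Write $(x,y)=J(u^*,\hat y)$. The equation $\nabla f(u^*)=0$ says that $u^*-x=s(b-x)$. Choose $y^*\in Y^*$ with $\|\hat y-y^*\|\le s$. Since $S$ is a product, $(\bar b,y^*)\in S$, and (3.8) gives

$$s\langle b-x,x-\bar b\rangle+\langle\hat y-y,y-y^*\rangle\ge0.$$

Put $t=\operatorname{dist}((x,y),S)$. By (2.1), the first inner product is at most $Bt-\|x-\bar b\|^2$. The second is at most $\frac12(s^2-\|y-\hat y\|^2)$. Therefore

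$$2s\|x-\bar b\|^2+\|y-\hat y\|^2\le2sBt+s^2. \tag{3.11}$$

For $\Delta=\|(u^*,\hat y)-(x,y)\|$, it follows that

$$\Delta^2=s^2\|b-x\|^2+\|y-\hat y\|^2\le2s^2B^2+2sBt+s^2.$$

By (3.9), $t\le s+\Delta$. These two inequalities force $\Delta=O(s)$ and $t=O(s)$. Then (3.11) gives $\|x-\bar b\|^2=O(s)$, and the claim follows from $\|u^*-x\|\le\Delta$.

**Claim 3.** For $\|w\|=O(1)$, the point $P_Sw$ can be computed within $O(\varepsilon)$ with $O(\varepsilon^{-(2q-1)}\log^2(1/\varepsilon))$ projections.

Apply Lemma 2.2 to $f$ with $u_0=b$, $\tau=\varepsilon$ and $\delta=\varepsilon^3$. After $O(\varepsilon^{-1}\log(1/\varepsilon))$ steps, the distance to $u^*$ is $O(\varepsilon)$. All gradients are taken at points of norm $O(1/\varepsilon)$. By (3.10), each one costs $O(\varepsilon^{-(2q-2)}\log(1/\varepsilon))$ projections.

By Claim 2, this procedure approximates $P_{X^*}$. Exchanging the players and replacing $\mathcal L$ by $-\mathcal L$ approximates $P_{Y^*}$. The cost of Claim 1 is of lower order.

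**Claim 4.** The same order of cost suffices to approximate $p$.

The mapping $w\mapsto P_S(w-\psi L_F^{-2}Fw)$ fixes $p$ and is a contraction with constant $\vartheta=(1-\psi^2/L_F^2)^{1/2}$. Iterate it from $0$, allowing an error $\lambda^k$ at step $k$, where $\lambda=(1+\vartheta)/2$. The $k$th iterate is then within $O(\lambda^k)$ of $p$.

In particular, the points to be projected have norm $O(1)$. Claim 3 therefore applies at step $k$, with $\varepsilon$ replaced by a small constant multiple of $\lambda^k$. The resulting cost bounds grow geometrically, so their sum has the order of the last one. This proves (i).

(ii) Take $s=M^{-2/(2q-1)}$ in the definitions of $K$ and $Z$. The mapping $T$ is not used here, so $\beta>1$ is allowed. Put

$$X=\operatorname{conv}\{(\pi_jv,\pi_{j+1}v):\ v\in Z,\ 0\le j\le M\},\qquad Y=\mathbb R_+^{M+1}.$$

The set $X\times Y$ is invariant under every $\Pi_j$, and we embed it as in Lemma 3.1. Every $(v,v+\ell)\in X$ satisfies

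$$v\in K,\qquad\ell\in Y,\qquad\beta v_0\le v_M+\sum_{i=1}^M\ell_i, \tag{3.12}$$

because these conditions are convex and hold for the points generating $X$. Since $\langle y,\ell\rangle\ge0$ for $y,\ell\in Y$, the set $S_0=\{(v,v,y):v\in Z,\ y\in Y\}$ is contained in $S$.

Let $w=(x',x'',y)\in\mathcal H$, and write $r=r(w)$ and $P_C(w-Aw)=(v,v+\ell,\bar y)$. Then $\bar y=P_Y(y+x''-x')$ and $\bar y+\ell\in Y$. Since $P_Y$ is nonexpansive,

$$\|\ell\|\le\|(\bar y+\ell)-(y+x''-x')\|\le\sqrt3\,r.$$

By (3.1), (3.12) and the identity $\sqrt M/\beta=M\sqrt s$,

$$g(v)\le\min\{s,\sqrt3M\sqrt s\,r\}\le\sqrt3\,s\,(Mr/\sqrt s)^{1/q}=\sqrt3\,r^{1/q}.$$

Consequently,

$$\operatorname{dist}(w,S_0)\le r+\|\ell\|+\sqrt2\,g(v)\le6\max\{r,r^{1/q}\}.$$

Thus $S=S_0$ and (C4) holds. By (3.2), $p=(v^*,v^*,0)$. As before, $\|p\|,\|Fp\|\le3$, and here $\|A\|=\sqrt2$. Lemma 3.1 bounds the error from below by $\sqrt s=(2n)^{-1/(2q-1)}$. □

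The three theorems combine as follows.

**Corollary 3.1** *Let the Hilbert spaces be infinite-dimensional, and fix $q\geq1$, $L_A,R\ge3$, $\kappa\ge6$ and $0<\psi\le1\le L_F$. Let $N(\varepsilon)$ be the least number of queries with which a projection method can guarantee an error at most $\varepsilon$ under (C1)–(C4). As $\varepsilon\to0$:*

| Lower-level problem | $N(\varepsilon)$ |
|---|---|
| Monotone, or only the operator in (3.5) | $\Theta(\varepsilon^{-2q})$ |
| Pseudomonotone with $q=1$ | $\Theta(\varepsilon^{-2})$, attained by Algorithm 3.1 |
| Games satisfying (C5) | $\Omega(\varepsilon^{-(2q-1)})$ and $O(\varepsilon^{-(2q-1)}\log^2(1/\varepsilon))$ |

**Remark 3.2** These results compare with earlier work as follows.

- Under a linear error bound, no deterministic modification of the algorithm of [1] can reduce its worst-case number of projections by more than a factor independent of $\varepsilon$, provided its parameters are as in Theorem 3.2(i). The parameter choices in [1, Examples 4.2 and 4.3] are of this form, with $\alpha=1$ and $\gamma\psi=1.7$.
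- Unlike the bounds in [14–16], Theorem 3.1 does not rely on ignorance of the operator. In particular, extra operator evaluations cannot replace projections as they do in [7].
- Acceleration under an error bound was known for lower-level minimization problems [13]. Theorem 3.3 extends it to equilibrium selection in zero-sum games, and Theorem 3.1 shows that it does not extend to all linear monotone problems.

## 4 Examples

This section draws three further consequences from the construction.

**Example 4.1** (One problem for all iterations and parameters) In Theorem 3.1, the set $C$ depends on $n$ and on the method. For Algorithm 3.1, both dependences can be removed at the price of a logarithm.

Let $C_k$ be the set (3.3) for $M=2^k$ and $s=1/M$. It lies in the ball of radius $2$ about the origin. In the Hilbert sum $\mathcal H=\bigoplus_{k\ge1}(\mathbb R^{2^k+1})^2$, put $C=\prod_kk^{-1}C_k$. Let $A$ act on each summand as in (3.5), and let $Fx=x-a$, where the $k$th block of $a$ is $k^{-1}(2e_0,2e_0)$.

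Projections and residuals split over the blocks. Hence $\operatorname{dist}(x,S)\le4r(x)$ for all $x$, and the $k$th block of $p$ is $k^{-1}(v^*,v^*)$.

Let $W_j$ be the subspace on which all coordinates of index greater than $j$ vanish, in both components of every block. The mappings $A$ and $F$ preserve $W_j$. Invariance under $\Pi_j$ gives $P_CW_j\subset W_{j+1}$. Therefore Algorithm 3.1, started from $x_0=x_1=0$, has $x_n\in W_n$ whatever its parameters are. Considering the block with $2n\le2^k<4n$, we obtain

$$\|x_n-p\|\ge k^{-1}2^{-k/2}\ge\frac1{2\sqrt n\,\log_2(4n)},\quad\forall n\ge1.$$

So the exponent $1/2$ in Theorem 3.2(i) cannot be improved even on this single problem, and even if the parameters are tuned with full knowledge of $C$.

**Example 4.2** (The error bound constant) Let $q=1$ and $\kappa\ge4$, and take $s=\min\{1,\kappa/(4M)\}$ in the proof of Theorem 3.1. By (3.6), Condition (C4) holds with constant $\kappa$. The error after $n$ queries is at least

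$$\min\Big\{1,\sqrt{\kappa/(8n)}\Big\}.$$

In particular, with no bound on $\kappa$, the worst-case error is at least $1$ for every $n$. Under the assumptions of [1] alone, no projection method has a rate that is uniform in $C$, even for the fixed pair (3.5).

**Example 4.3** (Coupled constraints) In the orthogonal coordinates $x=(x'+x'')/\sqrt2$ and $y=(x'-x'')/\sqrt2$, the operator in (3.5) becomes $A(x,y)=(y,2y-x)$. This is the operator of the convex–concave function

$$\mathcal L(x,y)=\langle x,y\rangle-\|y\|^2.$$

Consider this game under a linear error bound. If each player has a separate constraint set, Theorem 3.3(i) selects the equilibrium with $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ projections. If the players share a joint constraint set, Theorem 3.1 shows that $\Omega(\varepsilon^{-2})$ projections can be necessary.

## 5 Conclusions

Under a global error bound of order $q$, with Lipschitz mappings and a strongly monotone upper level, deterministic methods for bilevel monotone variational inequalities in infinite dimension need $\Theta(\varepsilon^{-2q})$ projections in the worst case. One fixed linear operator already forces this cost. For $q=1$, the algorithm of Tan, Li and Qin with suitable parameters has the optimal order, also in the pseudomonotone class. For zero-sum games on product sets, the optimal exponent is $2q-1$.

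Three questions remain open here. The lower bounds do not cover randomized methods. For pseudomonotone mappings with $q>1$, we have proved only the lower bound. We also do not know whether the logarithmic factors in Theorem 3.3(i) are necessary.
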